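\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\xv}{\boldsymbol{x}}
\newcommand{\yv}{\boldsymbol{y}}
\newcommand{\zv}{\boldsymbol{z}}
\newcommand{\fv}{\boldsymbol{f}}
\newcommand{\hv}{\boldsymbol{h}}
\newcommand{\rv}{\boldsymbol{r}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\dv}{\boldsymbol{d}}
\newcommand{\ev}{\boldsymbol{e}}
\newcommand{\bv}{\boldsymbol{\beta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Da}{\Lambda_{\alpha}}
\newcommand{\Db}{\Lambda_{\beta}}
\newcommand{\xps}{\xv_{\mathrm{PS}}}
\newcommand{\xex}{\xv_{\mathrm{ex}}}

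\title{A Short Proof of Consensus in Predictive Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that learns from expressed opinions and feeds its predictions back to its users can bring a stubborn population to agreement. Wu, Abebe and Mendler-D\"unner showed this for Friedkin--Johnsen dynamics on any connected graph: as susceptibility to the platform tends to one, the equilibrium tends to a consensus. In this work we give an elementary proof of their theorem. We rewrite the equilibrium condition in the relative values familiar from dynamic programming, and a look at the largest coordinate shows that the new linear system stays invertible in the limit. Consensus then follows by continuity. The proof uses no Perron--Frobenius theory, stationary distribution, matrix series or subsequences. It covers any number of peer interaction steps, and it treats equal and unequal susceptibilities in a single calculation.
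\end{abstract}

\section{Introduction}

Whether a group comes to agree depends on how firmly its members hold on to their first views. Repeated averaging among peers typically ends in consensus \citep{degroot}, while attachment to initial opinions typically sustains disagreement \citep{fj}. Digital platforms add a second channel of influence. They are trained on what people say, and their outputs affect what people say next.

\citet{wu} model this feedback as a predictive loop, in which rounds of peer interaction alternate with retraining. Their main result, Theorem~1 of their paper, says that the equilibrium of the loop approaches a consensus as individuals become fully susceptible to the platform. This holds although every individual remains stubborn towards their peers.

The difficulty is that the linear system defining the equilibrium becomes singular exactly in this limit. The original proof approaches the singularity through matrix powers. It shows that the matrix of peer influence is primitive, applies Perron--Frobenius theory, bounds the equilibrium by comparing Neumann series, and invokes a limit theorem for those series. Here we remove the singularity before taking the limit, and all four steps become unnecessary.

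\subsection{Our work}

We prove the theorem from the definition of the model, including the extension to unequal susceptibilities stated in its footnote. Once we know that peer interaction takes weighted averages, two observations suffice:
\begin{itemize}
\item \emph{An exact formula for the equilibrium.} The equilibrium equals a constant vector plus $\varepsilon$ times a remainder, where $\varepsilon$ is the distance from full susceptibility. Both are read off from the solution of one auxiliary linear system. Checking this takes one line.
\item \emph{A system that survives the limit.} The auxiliary system is invertible at $\varepsilon=0$, because a weighted average reaches the maximum only if all its terms do. Its solution therefore converges, and only the constant vector is left.
\end{itemize}
The complete proof is in Appendices~\ref{app:aux}--\ref{app:main}. Its only outside inputs are the contraction principle and the fact that a square matrix with trivial kernel has an inverse, which varies continuously with the matrix. The change of variables and the maximum argument are both classical. Our contribution is the proof obtained by adapting them to predictive loops. The other results in this paper are by-products and are not used in that proof.

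\section{Preliminaries and related work}

We first fix the network and the peer dynamics. We then review the existing routes to the consensus limit and the ideas we borrow.

\paragraph{The network.}
The individuals $[n]=\{1,\dots,n\}$, with $n\ge2$, are the nodes of a simple, undirected, connected graph $\mathcal G$. Node $i$ has degree $d_i$. The influence matrix $W$ has entries $W_{ij}=1/d_i$ if $i$ and $j$ are adjacent, and $W_{ij}=0$ otherwise.

\subsection{Peer influence}

Each individual has a peer susceptibility $\alpha_i\in[0,1]$, and $\Da=\mathrm{diag}(\alpha_1,\dots,\alpha_n)$. Starting from $\xv_0$, the Friedkin--Johnsen (FJ) model updates opinions by $\xv_{k+1}=(I-\Da)\xv_0+\Da W\xv_k$. Thus $\xv_k=\Psi_k\xv_0$, where
\begin{equation}\label{eq:psi}
\Psi_0=I,\qquad \Psi_{k+1}=I-\Da+\Da W\Psi_k .
\end{equation}
We fix the number of peer steps $K\in\{1,2,\dots\}\cup\{\infty\}$ and write $\Psi=\Psi_K$, with $\Psi_\infty=\lim_k\Psi_k$. \citet{tian} study sequences of FJ discussions in which $\Psi_\infty$ is applied repeatedly, and they characterize when consensus results. This corresponds to a predictive loop with platform susceptibility exactly one.

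\subsection{Vanishing stubbornness}

The equilibrium of a predictive loop can be viewed as an FJ equilibrium with influence matrix $\Psi$; see Equation~\eqref{eq:z}. The closest earlier results therefore concern FJ equilibria as stubbornness vanishes. Equal stubbornness is treated by \citet{proskurnikov}, and \citet{wu} cite \citet{fj} for this step. \citet{pironti} allows unequal stubbornness that vanishes along a fixed positive direction, and obtains the limiting value with a linear error bound. That proof also inverts a matrix with a rank-one correction. It builds the correction from the left Perron vector, and proceeds through the Sherman--Morrison formula, an eigenvalue argument and Taylor expansions. Our correction is written down directly from the model parameters.

Two standard arguments for Markov chains could also be applied. The first extracts convergent subsequences, shows by the maximum principle that their limits are constant, and uses a stationary distribution to show that the constants agree. We keep the maximum principle and need neither of the other two steps. The second, in the spirit of \citet{blackwell}, gets convergence from the fact that a bounded rational function of one variable has a limit. This is short for equal susceptibilities, but the fact fails in several variables, as Example~\ref{ex:two} illustrates.

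\subsection{Relative values}

In dynamic programming it is customary to separate a value function into a common level and values relative to a reference state, an idea that goes back to \citet{howard}. For equal susceptibilities, our auxiliary system is an instance of the relative Bellman equation of \citet[Section~4]{devraj}. To handle unequal susceptibilities we replace its constant correction by one that varies across individuals. The invertibility of rank-one corrections of $I-P$, for irreducible stochastic $P$, is known from \citet{kemeny} and \citet{hunter}. We prove the case we need by the usual maximum argument for harmonic functions \citep[see][Section~1.5]{levin}. None of the results cited in this section is assumed in our proofs.

\paragraph{Mathematical conventions.}
Inequalities between vectors or matrices are entrywise. We write $\one$ for the all-ones vector, $\ev_1$ for the first standard basis vector, and $\Lambda_v$ for the diagonal matrix with diagonal $\vv$. A matrix is row-stochastic if it is non-negative and its rows sum to one. Such a matrix fixes $\one$ and does not increase the maximum norm $\|\cdot\|_\infty$.

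\section{The model of predictive loops}

We recall the model of \citet{wu}. Individuals have innate opinions $\xv^*\in[0,1]^n$ and platform susceptibilities $\bv\in[0,1]^n$. In round $t$, they blend their innate opinions with the platform's predictions $\fv^{(t)}$ and then interact with their peers for $K$ steps. The opinions they express are
\[
\xex^{(t)}=\Psi\big((I-\Db)\xv^*+\Db\fv^{(t)}\big).
\]
Under \emph{perfect prediction} the platform starts from $\fv^{(1)}=\xv^*$ and repeats what it last observed, so that $\fv^{(t+1)}=\xex^{(t)}$. A state is \emph{performatively stable} \citep{perdomo} if retraining leaves the predictions unchanged. For perfect prediction, the stable opinions are thus defined by
\begin{equation}\label{eq:ps}
\xps=\Psi\big((I-\Db)\xv^*+\Db\xps\big).
\end{equation}

\section{Consensus under perfect prediction}

Throughout this section the platform predicts perfectly, and $\alpha_i\in(0,1)$ for every $i$.

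\subsection{Performative stability}

Before the limit is reached, each round of the loop is a contraction. This gives the part of \citet[Proposition~1]{wu} that is needed to state the theorem.

\begin{proposition}[The stable point]\label{prop:stable}
If $\bv\in[0,1)^n$, then Equation~\eqref{eq:ps} has exactly one solution $\xps\in\mathbb R^n$. It lies in $[0,1]^n$, and $\xex^{(t)}\to\xps$ as $t\to\infty$.
\end{proposition}

\subsection{The consensus limit}

We take individual $1$ as a reference and put
\[
\varepsilon=1-\beta_1,\qquad r_i=\frac{1-\beta_i}{1-\beta_1},\qquad\text{so that}\qquad I-\Db=\varepsilon\Lambda_r .
\]

\begin{theorem}[\citealp{wu}]\label{thm:main}
Let $\mathcal G$ be connected, let $\alpha_i\in(0,1)$ for all $i$, and fix $1\le K\le\infty$ and $\xv^*\in[0,1]^n$. Let $\bv\in[0,1)^n$ tend to $\one$ in such a way that $\rv$ converges to some $\rv^*\in\mathbb R^n$. Then there is a $c^*\in[0,1]$, which depends on the approach only through $\rv^*$, such that
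\[
\xps\to c^*\one .
\]
In particular, this holds when $\beta_1=\dots=\beta_n\to1$, since then $\rv=\one$.
\end{theorem}

The hypothesis covers that of \citet[Appendix~A]{wu}, who assume that every ratio $(1-\beta_i)/(1-\beta_j)$ has a limit. Limits equal to $0$ or $\infty$ may be allowed as well: choose as the reference an individual for whom $1-\beta_i$ vanishes most slowly.

To see where the proof comes from, consider the opinions $\zv$ held at equilibrium just before peer interaction. They satisfy
\begin{equation}\label{eq:z}
(I-\Db\Psi)\zv=(I-\Db)\xv^*,\qquad \xps=\Psi\zv .
\end{equation}
In the limit the first equation reads $(I-\Psi)\zv=\mathbf 0$, which every constant vector solves. Now substitute $\zv=h_1\one+\varepsilon\hv$, where $h_1$ is the first entry of the new unknown $\hv$. A factor $\varepsilon$ cancels from both sides and leaves
\begin{equation}\label{eq:h}
\big(I-\Db\Psi+\rv\ev_1^\top\big)\hv=\Lambda_r\xv^* .
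\end{equation}
This system remains invertible in the limit. Hence $\hv$ converges, and $\xps=h_1\one+\varepsilon\Psi\hv$ tends to a consensus. Appendix~\ref{app:main} gives the details.

\subsection{Rate and value of the consensus}

Equation~\eqref{eq:h} also describes the limit and how fast it is approached.

\begin{proposition}[Rate, value and endpoint]\label{prop:more}
In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{itemize}
\item[(a)] $\|\xps-c^*\one\|_\infty=\mathcal O(\varepsilon+\|\rv-\rv^*\|_\infty)$.
\item[(b)] For any positive vector $\yv$ with $\yv^\top\Psi=\yv^\top$, we have $c^*=\sum_i y_ir_i^*x_i^*\big/\sum_i y_ir_i^*$. If $K=\infty$, one can take $y_i=d_i(1-\alpha_i)/\alpha_i$.
\item[(c)] If the loop is run with $\bv=\one$ exactly, then $\xex^{(t)}\to c^*\one$, where $c^*$ is the value for $\rv^*=\one$.
\end{itemize}
\end{proposition}

For constant $\rv$, parts (a) and (b) recover the rate and value of \citet{pironti}. Part (c) recovers the endpoint statement made in the proof of \citet{wu}.

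Part (b) shows that the ratios $\rv^*$ affect the consensus. The series comparison of \citet{wu} places all $1-\beta_i$ within a factor of each other that is arbitrarily close to one, so as written it treats $\rv^*=\one$. The next example shows that their assumption on the ratios cannot simply be dropped.

\begin{example}[Two individuals]\label{ex:two}
Let $n=2$, $K=1$ and $\alpha_1=\alpha_2=\frac12$. All entries of $\Psi$ equal $\frac12$, and
\[
\xps=\frac{x_1^*+r_2x_2^*}{1+r_2}\,\one .
\]
If $x_1^*\ne x_2^*$ and $r_2$ alternates between $1$ and $2$ as $\bv\to\one$, then $\xps$ has no limit.
\end{example}

\section{Consensus under partial observation}

\citet{wu} also consider a platform that observes only a non-empty set $\mathcal V'\subseteq[n]$ and assigns the observed mean to everyone else. Its predictions are $\fv^{(t+1)}=M\xex^{(t)}$, where
\[
(M\xv)_i=x_i\quad\text{for }i\in\mathcal V',\qquad (M\xv)_i=\frac1{|\mathcal V'|}\sum_{j\in\mathcal V'}x_j\quad\text{for }i\notin\mathcal V'.
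\]
The same substitution proves their second consensus theorem.

\begin{theorem}[\citealp{wu}]\label{thm:partial}
Let $\mathcal G$ be connected, with $\alpha_i\in(0,1)$ on $\mathcal V'$ and $\alpha_i\in[0,1]$ elsewhere. Let the platform predict with $M$, and let $\beta_i=\beta$ for all $i$. For every $\xv^*\in[0,1]^n$ there is a $c^*\in[0,1]$ such that $\xps\to c^*\one$ as $\beta\uparrow1$. At $\beta=1$, every stable point is a consensus.
\end{theorem}

The matrix $M\Psi$ takes the place of $\Psi$ in Equation~\eqref{eq:h}. The invertibility check needs a little more care, because unobserved individuals may now ignore their peers or follow them completely.

\section{Discussion}

Consensus in predictive loops rests on two properties of peer interaction: it takes weighted averages, and it gives positive weight to neighbors. The proof of Theorem~\ref{thm:main} uses neither symmetry nor aperiodicity. It therefore applies unchanged to any row-stochastic $W$ on a strongly connected directed graph. Aperiodicity enters only in Proposition~\ref{prop:more}(c), which concerns the trajectory at full susceptibility.

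Our argument does not estimate the constant in Proposition~\ref{prop:more}(a) in terms of the graph. Such an estimate would tell how large platform susceptibility must be before a given network is close to agreement.

\appendix

\section{Proofs}

\subsection{Auxiliary result}\label{app:aux}

\begin{lemma}[Peer interaction averages]\label{lem:avg}
If $\alpha_i\in(0,1)$ for all $i$, then $\Psi$ is well defined and row-stochastic, and $\Psi_{ij}>0$ whenever $i$ and $j$ are equal or adjacent.
\end{lemma}

\begin{proof}
By \eqref{eq:psi}, each row of $\Psi_{k+1}$ is a convex combination of rows of $I$ and $\Psi_k$, so every $\Psi_k$ is row-stochastic. The same equation gives, for all $k\ge0$,
\[
(\Psi_k)_{jj}\ge1-\alpha_j\qquad\text{and hence}\qquad(\Psi_{k+1})_{ij}\ge\alpha_iW_{ij}(1-\alpha_j).
\]
The recursion is a contraction in the maximum norm with factor $\max_i\alpha_i<1$. So $\Psi_\infty$ exists, is row-stochastic, and satisfies the same bounds.
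\end{proof}

\subsection{Proof of Proposition~\ref{prop:stable}}\label{app:stable}

\begin{proof}
Each round applies the map $\xv\mapsto\Psi((I-\Db)\xv^*+\Db\xv)$. Since $\Psi$ is row-stochastic, this map preserves $[0,1]^n$ and is a contraction of $(\mathbb R^n,\|\cdot\|_\infty)$ with factor $\max_i\beta_i<1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The matrix of the system \eqref{eq:h}, namely $(I-\Db\Psi+\rv\ev_1^\top)\hv=\Lambda_r\xv^*$, tends to
\[
N=I-\Psi+\rv^*\ev_1^\top,\qquad\text{where }\rv^*\ge\mathbf 0\text{ and }r_1^*=1 .
\]

We claim that $N$ is invertible. Let $N\vv=\mathbf 0$, and replace $\vv$ by $-\vv$ if necessary so that $v_1\ge0$. Then $\Psi\vv=\vv+v_1\rv^*\ge\vv$. If $\vv$ attains its maximum at $i$, the weighted average $(\Psi\vv)_i$ is at least this maximum. By Lemma~\ref{lem:avg}, every neighbor of $i$ must then attain it too. Since $\mathcal G$ is connected, $\vv$ is constant. Thus $v_1\rv^*=\Psi\vv-\vv=\mathbf 0$, which gives $v_1=0$ and $\vv=\mathbf 0$.

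By continuity of matrix inversion, \eqref{eq:h} has a solution $\hv$ once we are close enough to the limit, and $\hv\to\hv^*:=N^{-1}\Lambda_{r^*}\xv^*$. Put $\xv=h_1\one+\varepsilon\Psi\hv$. Using $I-\Db=\varepsilon\Lambda_r$ and then \eqref{eq:h},
\begin{equation}\label{eq:check}
(I-\Db)\xv^*+\Db\xv
=h_1\one+\varepsilon\big(\Lambda_r\xv^*-h_1\rv+\Db\Psi\hv\big)
=h_1\one+\varepsilon\hv .
\end{equation}
Applying $\Psi$ returns $\xv$, so $\xv$ solves \eqref{eq:ps}. By Proposition~\ref{prop:stable},
\[
\xps=h_1\one+\varepsilon\Psi\hv\;\longrightarrow\;h_1^*\one ,
\]
and $c^*=h_1^*$ lies in $[0,1]$ because $\xps\in[0,1]^n$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:more}}

\begin{proof}
(a) By Cramer's rule, the solution of \eqref{eq:h} is a rational function of $(\varepsilon,\rv)$ whose denominator does not vanish at $(0,\rv^*)$. Hence $h_1\one+\varepsilon\Psi\hv$ is Lipschitz near that point.

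(b) The definition of $\hv^*$ reads
\begin{equation}\label{eq:limit}
(I-\Psi)\hv^*+c^*\rv^*=\Lambda_{r^*}\xv^* .
\end{equation}
Multiplying by $\yv^\top$ gives the formula. For $K=\infty$ we have $\Psi=I-\Da+\Da W\Psi$. Let $\dv$ be the vector of degrees and $y_i=d_i(1-\alpha_i)/\alpha_i$, and multiply on the left by $(\yv+\dv)^\top$, whose entries are $d_i/\alpha_i$. Since $\dv^\top W=\dv^\top$, we get $(\yv+\dv)^\top\Psi=\yv^\top+\dv^\top\Psi$, that is, $\yv^\top\Psi=\yv^\top$.

(c) Here $\xex^{(t)}=\Psi^t\xv^*$, so \eqref{eq:limit} with $\rv^*=\one$ gives $\xex^{(t)}-c^*\one=(I-\Psi)\Psi^t\hv^*$. The maximum norm of this vector is at most the spread of $\Psi^t\hv^*$, meaning its largest entry minus its smallest. Multiplication by $\Psi$ never increases the spread. By Lemma~\ref{lem:avg} and connectivity, all entries of $\Psi^n$ are at least some $\delta>0$. Then $\Psi^n-\delta\one\one^\top$ is non-negative with row sums $1-n\delta$, so $\Psi^n$ multiplies the spread by at most $1-n\delta<1$. The spread therefore tends to zero.
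\end{proof}

\subsection{Proof of Theorem~\ref{thm:partial}}

\begin{proof}
Every $\Psi_k$ is row-stochastic, as in Lemma~\ref{lem:avg}. Each node is within $n-1$ steps of a node with $\alpha_i<1$, so all row sums of $(\Da W)^n$ are below one. Thus $n$ steps of \eqref{eq:psi} form a contraction, and $\Psi_\infty$ again exists. For $\beta<1$, the argument of Appendix~\ref{app:stable} shows that $\xv\mapsto\Psi((1-\beta)\xv^*+\beta M\xv)$ has a unique fixed point $\xps$, which lies in $[0,1]^n$.

Put $P=M\Psi$. We first show that $P\vv=\vv$ forces $\vv$ to be constant. Such a vector satisfies $v_i=(\Psi\vv)_i$ on $\mathcal V'$, and its other entries equal its mean over $\mathcal V'$. If it is not constant, the set $S$ where it attains its maximum is therefore a proper subset of $\mathcal V'$. Take a shortest path $i_0,\dots,i_\ell$ from $S$ to $\mathcal V'\setminus S$. Only $i_0$ lies in $S$. Let $k\in\{1,\dots,\ell\}$ be the first index with $\alpha_{i_k}<1$ or $k=K$. Then $\alpha_{i_0},\dots,\alpha_{i_{k-1}}$ are positive, so $((\Da W)^k)_{i_0i_k}>0$. Unrolling \eqref{eq:psi} gives
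\[
\Psi\ge(\Da W)^k(I-\Da)\quad\text{if }k<K,\qquad \Psi\ge(\Da W)^k\quad\text{if }k=K .
\]
In either case $\Psi_{i_0i_k}>0$. Since $i_k\notin S$, we obtain $(\Psi\vv)_{i_0}<v_{i_0}$, a contradiction.

At $\beta=1$, stable predictions satisfy $P\fv=\fv$. They are thus constant, and so are the opinions $\Psi\fv$.

For the limit, suppose that $(I-P+\one\ev_1^\top)\vv=\mathbf 0$, that is, $P\vv=\vv+v_1\one$. A largest entry of $\vv$ shows $v_1\le0$, and a smallest entry shows $v_1\ge0$. So $P\vv=\vv$, and $\vv$ is constant with $v_1=0$. Hence $I-P+\one\ev_1^\top$ is invertible, and the solution $\hv$ of $(I-\beta P+\one\ev_1^\top)\hv=\xv^*$ exists near $\beta=1$ and converges. The vector $\xv=h_1\one+\varepsilon\Psi\hv$ has $M\xv=h_1\one+\varepsilon P\hv$, so the calculation \eqref{eq:check} gives $(1-\beta)\xv^*+\beta M\xv=h_1\one+\varepsilon\hv$. Applying $\Psi$ shows that $\xv=\xps$, which therefore tends to a constant vector in $[0,1]^n$.
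\end{proof}

\end{document}
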